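# The Price of Likelihood in Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov network can be trained by maximizing conditional likelihood, as in a conditional random field (CRF), or by maximizing a per-label margin, as in a max-margin Markov (M³) network. For a single label, the two criteria have comparable guarantees. We show that for structured outputs they do not, and that percolation on the network governs the gap. On data with per-label margin $\gamma$, an M³ network needs $O(1/\gamma^2)$ examples on any graph of bounded degree. In the worst case, a CRF with the same features needs more by a factor of $\exp\Theta(1/\gamma)$ on long chains and $\exp\exp\Theta(1/\gamma)$ on large binary trees. On grids and expanders, the factor is proportional to the number of labels. In each case, and on every vertex-transitive graph, it is the typical size of a connected component after edges are deleted independently with probability $\exp(-\Theta(1/\gamma))$. The lower bounds hold for every norm penalty, with its strength chosen in hindsight, and for early stopping. Finally, CRFs satisfy a margin bound independent of network size on a bounded-degree family of graphs if and only if the family does not percolate.

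## 1 Introduction

Many classification tasks require a joint labeling of related objects, such as the letters of a word, the pixels of an image or the pages of a website. A log-linear Markov network scores such a labeling by summing contributions from the nodes and edges of a graph. There are two standard ways to learn its weights. A CRF [10] maximizes regularized conditional likelihood. An M³ network [17] asks the correct labeling to beat every other labeling by a margin proportional to the number of labels on which they differ.

For a single label, the choice matters little. Logistic regression and support vector machines have similar guarantees, and on separable data the first converges in direction to the second as regularization vanishes [14]. When Taskar, Guestrin and Koller introduced M³ networks [17], they argued that margins have a real advantage for structured problems. They reported lower error than likelihood training with the same features, by 16% on sequences and by 40% on hyperlink graphs. They also proved a bound on per-label error that is only logarithmic in the number of labels. They noted that probabilistic models had no comparable guarantee so far, and proposed studying their per-label generalization.

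Later empirical comparisons disagreed with one another [13, 9], and to our knowledge theory has not settled the matter. Margin bounds have been sharpened and extended [6, 12], but they are stated in terms of the margin that the learned weights attain. They do not say whether likelihood training attains one. Stability analyses either grow with the size of the structure [16] or depend on strong convexity of the free energy [18, 11]. These are all upper bounds, so they leave open whether CRFs are worse or only harder to analyze.

In this paper, we show that CRFs are worse and determine by how much. Suppose that the data have $l$ binary labels and are separable with per-label margin $\gamma$. Up to constant factors, the worst-case number of examples needed for a fixed per-label error is as follows.

| Network | M³ network (upper bound) | CRF (upper and lower bound) |
|---|---|---|
| chain | $1/\gamma^2$ | $\min\{l,\ \exp\Theta(1/\gamma)\}/\gamma^2$ |
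| complete binary tree | $1/\gamma^2$ | $\min\{l,\ \exp\exp\Theta(1/\gamma)\}/\gamma^2$ |
| square grid or expander | $1/\gamma^2$ | $l/\gamma^2$ |

All three rows follow from two theorems about general graphs, which bound the error of a CRF from above and from below using percolation clusters. The same theorems identify exactly the graph families on which CRFs have a size-independent margin bound.

Phase transitions are known to defeat some efficient algorithms for recovering the graph of an Ising model [2]. Our setting is different: the graph is known, computation is unlimited, and the method that fails is exact maximum likelihood.

## 2 Margin and likelihood in structured classification

We follow the notation of [17]. Let $G=(V,E)$ have $l$ nodes and maximum degree at most $q$. Each node takes one of $k\ge2$ classes. A *problem on $G$* consists of a distribution over examples $(x,t(x))$, with $t(x)\in[k]^V$, and a feature map

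$$f(x,y)=\sum_{i\in V}f_i(x,y_i)+\sum_{(i,j)\in E}f_{ij}(x,y_i,y_j).$$

Each summand lies in the unit ball of a Hilbert space, so kernels are allowed. Write $\Delta f_x(y)=f(x,t(x))-f(x,y)$, and let $\Delta t_x(y)$ be the number of wrong labels in $y$. A label touches at most $q+1$ summands, so

$$\|\Delta f_x(y)\|\le R\,\Delta t_x(y),\qquad R=2(q+1).\tag{1}$$

Weights $w$ define a distribution $P_w(y\mid x)\propto\exp(w^\top f(x,y))$. *MAP decoding* predicts its most likely labeling. *Marginal decoding* predicts the most likely class at each node, which is the model's Bayes rule for per-label loss. Ties are broken uniformly at random. The *error* $\mathcal L(w)$ is the expected fraction of wrong labels on a new example.

We measure the difficulty of a problem by its best per-label slack:

$$\xi_\gamma=\inf_{\|u\|\le1}\ \mathbb E\ \frac1l\max_y\Big[\Delta t_x(y)-\frac1\gamma u^\top\Delta f_x(y)\Big].$$

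The problem is *separable with margin $\gamma$* if some $u$ with $\|u\|\le1$ satisfies $u^\top\Delta f_x(y)\ge\gamma\,\Delta t_x(y)$ for all examples and all $y$. In that case $\xi_\gamma=0$.

Given a sample $S$ of $m$ i.i.d. examples, the two methods minimize

$$\text{M}^3:\quad \frac\lambda2\|w\|^2+\frac1{ml}\sum_{x\in S}\max_y\big[\Delta t_x(y)-w^\top\Delta f_x(y)\big],\tag{2}$$

$$\text{CRF}:\quad \frac\lambda2\|w\|^2+F_S(w),\qquad F_S(w)=-\frac1{ml}\sum_{x\in S}\ln P_w(t(x)\mid x).\tag{3}$$

Objective (2) is the quadratic program of [17]. The negative gradient of $F_S$ is

$$g(w)=\frac1{ml}\sum_{x\in S}\mathbb E_{y\sim P_w(\cdot\mid x)}\,\Delta f_x(y).\tag{4}$$

By (1), both objectives average convex $R$-Lipschitz losses. Strong convexity then implies that replacing one example moves either minimizer by at most $2R/(\lambda m)$ [4, 15]. This gives our benchmark.

**Proposition 2.1** *With $\lambda=2R\gamma/\sqrt m$ and MAP decoding, the minimizer of (2) satisfies $\mathbb E\,\mathcal L\le\xi_\gamma+2R/(\gamma\sqrt m)$.*

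**Proof:** This is the standard stability argument. Comparison with $u/\gamma$ bounds the expected training slack by $\xi_\gamma+\lambda/(2\gamma^2)$. The expected test slack exceeds it by at most $2R^2/(\lambda m)$. The slack bounds the error, because the MAP labeling $y$ has $w^\top\Delta f_x(y)\le0$. ∎

The bound depends on the graph only through its degree. We ask when (3) has a guarantee of the same kind.

## 3 Clusters in the network

For $\beta\ge0$, let $\Pr_\beta$ denote bond percolation in which each edge is deleted independently with probability $e^{-\beta}$. The *cluster* $C(v)$ is the component of $v$ in the remaining graph. Define

$$T_G(\beta,M)=\frac1l\sum_{v\in V}\Pr\nolimits_\beta\big[\,|C(v)|\ge M\,\big].$$

For $W\subseteq V$, let $C_W(v)$ be the cluster of $v$ in the subgraph induced by $W$.

**Definition 3.1** *A set $U\subseteq W$ is $(\beta,M)$-cohesive in $W$ if $\Pr_\beta[\,|C_W(v)\cap U|\ge M\,]\ge\frac12$ for every $v\in U$.*

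The constant $\frac12$ can be traded for a constant factor in $\beta$. Indeed, the union of $K$ independent percolations at $\beta$ is a percolation at $K\beta$. So every event $A$ that is preserved by adding edges satisfies

$$1-\Pr\nolimits_{K\beta}[A]\le\big(1-\Pr\nolimits_\beta[A]\big)^K.\tag{5}$$

Clusters matter because labels joined by potentials of strength $\beta$ tend to flip together in groups of about the cluster size. A group of $M$ labels turns a score of $h$ per label into log-odds of order $Mh$. Likelihood is therefore nearly maximal once $h$ is a large multiple of $1/M$. The margin criterion demands a constant $h$, whatever the size of the group. The next two sections make this difference precise.

## 4 Generalization bound

**Theorem 4.1** *Let $\gamma,\epsilon>0$, and set*

$$\lambda=\frac{\epsilon^2\gamma^2}{2\ln k},\qquad\beta=\frac{2R\ln k}{\epsilon\gamma}.$$

*For every problem on $G$ and every $M\ge1$, the minimizer of (3), with marginal decoding, satisfies*

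$$\mathbb E\,\mathcal L\ \le\ 2\Big[\xi_\gamma+\epsilon+T_G(\beta,M)+\frac{R^3M}{\lambda m}\Big].$$

**Proof:** See Appendix A. ∎

The theorem makes no assumption that the data come from a CRF. The proof combines stability of the weights with the disagreement percolation of van den Berg and Maes [3], which limits how far a change in the weights can spread through the marginals.

Stability of marginals is also the theme of [18, 11], where it is derived from strong convexity. Here it is read directly from the graph. Taking $M=l+1$ shows that, for fixed $k$, $q$ and accuracy, $O(l/\gamma^2)$ examples suffice on every graph.

## 5 Lower bound

We now show that the factor $M$ cannot be avoided, however the likelihood is tuned. Let $N$ be a norm on the weight space. Call $w$ a *batch estimate* if one of the following holds:

- $w$ minimizes $F_S$ over $\{w':N(w')\le N(w)\}$;
- $w$ lies on the gradient flow $\dot w=g(w)$ started at zero.

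The first case includes every penalty that is a nondecreasing function of $N$. It therefore covers zero-mean Gaussian priors, Laplace priors, group penalties and norm constraints, at every strength. The second case covers early stopping.

**Theorem 5.1** *Let $\gamma\le1/20$, let $U$ be $(\frac1{60\gamma},M)$-cohesive in $W\subseteq V$, and let*

$$1\le m\le\frac{M}{500\gamma^2}.$$

*For every dimension $d\ge d_0(m,\gamma)$ and every norm $N$ on $\mathbb R^d$, there is a problem on $G$, with binary labels and features in $\mathbb R^d$, such that:*

1. *$\xi_\gamma\le|W\setminus U|/l$, and the problem is separable with margin $\gamma$ if $U=W$.*
2. *With probability at least $0.45$ over a sample of size $m$, every batch estimate has error at least $0.475\,|U|/l$, under both MAP and marginal decoding.*

*For the Euclidean norm, $d=10m^2+2$ suffices.*

**Proof:** See Appendix B. ∎

When $U=V$, the data are separable, yet the error is $0.475$ or more, against $\frac12$ for random guessing. The conclusion holds for all batch estimates at once, so even choosing among them on the test distribution does not help.

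The construction mixes examples whose labels are independent with examples whose labels are strongly coupled. The first kind pushes a shared weight in a direction that harms the second. Each coupled example also carries a feature of its own. A tiny weight on that feature, amplified by the clusters, explains the training labels almost perfectly. Likelihood then has too little incentive to repair the shared weights.

Features private to an example are a familiar device in lower bounds for stochastic convex optimization [15, 1]. What is new here is their amplification by the network.

Misspecification is not the cause of the failure. On a problem separated by $u$, the CRF with weights $bu$ outputs $t(x)$ except with probability at most $(1+e^{-b\gamma})^l-1$. Drawing the labels from this CRF, with $b=O(\ln(2lm)/\gamma)$, changes the constants in part 2 by as little as we wish.

## 6 Chains, trees, grids and general families

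Let $m_{\rm CRF}(G,\gamma)$ be the least $m$ for which some rule for choosing a Euclidean batch estimate and a decoder has expected error at most $1/6$ on every binary problem on $G$ that is separable with margin $\gamma$. By Proposition 2.1, the corresponding number for M³ networks is $O(R^2/\gamma^2)$.

For a vertex-transitive graph, let $M_G(\beta)$ be the median cluster size, that is, the largest $M$ with $\Pr_\beta[|C(v)|\ge M]\ge\frac12$. An *expander* is a graph in which every set $A$ of at most $l/2$ nodes has at least $\alpha|A|$ outgoing edges, for a fixed $\alpha>0$.

**Theorem 6.1** *There are positive constants $c_1,c_2,\gamma_0$, depending only on $q$ (and on $\alpha$ for expanders), such that for $\gamma\le\gamma_0$,*

$$c_1\,\frac{\Phi(c_1/\gamma)}{\gamma^2}\ \le\ m_{\rm CRF}(G,\gamma)\ \le\ c_2\,\frac{\Phi(c_2/\gamma)}{\gamma^2},$$

*where*

- *$\Phi(\beta)=M_G(\beta)$ if $G$ is vertex-transitive;*
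- *$\Phi(\beta)=\min\{l,e^\beta\}$ if $G$ is a chain;*
- *$\Phi(\beta)=\min\{l,\exp(e^\beta)\}$ if $G$ is a complete binary tree;*
- *$\Phi(\beta)=l$ if $G$ is a square grid or an expander.*

**Proof:** See Appendix C.1. ∎

Thus CRFs on sequences do have a bound independent of length, but it is exponentially weaker than the one for M³ networks. On image grids they have no size-independent bound, even at a constant margin.

We can locate the boundary between these two behaviors exactly. A family $\mathcal G$ of graphs *percolates* if there are $\beta$ and $\nu>0$ such that, for every $M$, some $G\in\mathcal G$ has $T_G(\beta,M)\ge\nu$.

**Theorem 6.2** *Let $\mathcal G$ be any family of finite graphs of maximum degree at most $q$.*

*(a) Suppose $\mathcal G$ does not percolate. For all $k$ and $\gamma,\epsilon>0$, there are $m$ and $\lambda$ such that the minimizer of (3), with marginal decoding, has $\mathbb E\,\mathcal L\le2\xi_\gamma+\epsilon$ on every problem on every $G\in\mathcal G$.*

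*(b) Suppose $\mathcal G$ percolates, with constant $\nu$. For every $\epsilon>0$ there is $\gamma>0$ with the following property. For every $m$, some binary problem on some $G\in\mathcal G$ has $\xi_\gamma\le\epsilon$, while every choice of Euclidean batch estimate and decoder has $\mathbb E\,\mathcal L\ge\nu/10$.*

**Proof:** See Appendix C.2. ∎

The error in (b) does not shrink with $\epsilon$. No constant in place of the factor 2 in (a) can therefore give a size-independent bound on a percolating family.

## 7 Online learning of CRFs

The lower bound concerns fitting the likelihood of the whole sample. The same model and the same gradient behave well if each example is used only once. Start at $w_1=0$, and on the $s$th example set

$$w_{s+1}=w_s+\frac{g_s}{R^2},\qquad g_s=\frac1l\,\mathbb E_{y\sim P_{w_s}(\cdot\mid x_s)}\Delta f_{x_s}(y).$$

**Proposition 7.1** *On a problem separable with margin $\gamma$, a uniformly random one of $w_1,\dots,w_m$, with marginal decoding, has expected error at most $6R^2\ln(ekm)/(\gamma^2m)$.*

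**Proof:** We adapt the perceptron argument [5]. Let $\epsilon_s$ be the expected fraction of wrong labels in a draw from $P_{w_s}(\cdot\mid x_s)$, and let $\bar\epsilon$ be the average of the $\epsilon_s$. Then $u^\top g_s\ge\gamma\epsilon_s$ and $\|g_s\|\le R\epsilon_s$.

The quantity $l\,w_s^\top g_s$ equals the entropy of $P_{w_s}(\cdot\mid x_s)$ plus the log-probability of the true labeling. Subadditivity of entropy, Fano's inequality and concavity therefore give $w_s^\top g_s\le\epsilon_s\ln(ek/\epsilon_s)$. Summing the increments of $\|w_s\|^2$ and using concavity again,

$$\big(\gamma m\bar\epsilon/R^2\big)^2\le\|w_{m+1}\|^2\le3m\bar\epsilon\ln(ek/\bar\epsilon)/R^2.$$

If $\bar\epsilon\ge1/m$, this gives $\bar\epsilon\le3R^2\ln(ekm)/(\gamma^2m)$. Otherwise the same bound holds because $\gamma\le R$.

Marginal decoding errs at a node only when the true class has probability at most $\frac12$, which costs a factor of 2. Finally, $w_s$ is independent of the $s$th example. ∎

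On a grid, one pass of stochastic gradient thus beats every batch estimate by a factor of nearly $l$ in worst-case sample size. Amir, Koren and Livni [1] separate stochastic from batch gradient methods using specially constructed convex losses. Here a separation in prediction error arises for the ordinary CRF likelihood.

## 8 Discussion

The advantage that Taskar, Guestrin and Koller claimed for margin-based training is real in the worst case, and its size depends on the graph. Likelihood rewards confidence in a labeling, and a strongly coupled network can become confident on very weak evidence per label. Scaling the margin by the number of wrong labels prevents this.

Our results concern worst-case problems whose dimension exceeds the sample size, as is typical with kernels. They do not predict the gap on a particular data set. The hard problems use input-dependent edge features and share a weight between nodes and edges, so restricted parameterizations may behave better. We have not matched the constants multiplying $1/\gamma$ in Theorem 6.1, and we have not analyzed full Bayesian averaging over the weights.

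## A Proof of Theorem 4.1

### A.1 Sensitivity of the marginals

**Lemma A.1** *Suppose $\|w\|\le B$ and $\|w-w'\|\le\delta$. For every input $x$, node $v$ and $M\ge1$, the laws of $y_v$ under $P_w(\cdot\mid x)$ and $P_{w'}(\cdot\mid x)$ have total variation distance at most*

$$\Pr\nolimits_{RB}\big[\,|C(v)|\ge M\,\big]+R^2\delta M/2.$$

**Proof:** Write $P,P'$ for the two distributions, and let $\beta=RB$.

*Step 1: localizing the perturbation.* For each node or edge $c$, put

$$\psi_c(y)=\exp\big((w'-w)^\top f_c(x,y_c)-\delta\big)\in[e^{-2\delta},1].$$

Then $P'\propto P\prod_c\psi_c$. Draw $y\sim P'$, and place each $c$ in a set $Z$ independently with probability $1-e^{-2\delta}/\psi_c(y)\le2\delta$. Given $Z$, the law of $y$ is proportional to

$$P(y)\prod_{c\in Z}\big(\psi_c(y)-e^{-2\delta}\big).$$

Let $D$ be the set of nodes touched by $Z$. This conditional law is a mixture of the distributions $P(\cdot\mid y_D)$, and so is $P$ itself. Each node lies in $D$ with probability at most $2\delta(q+1)$.

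*Step 2: coupling two boundary conditions.* We use the exploration of [3]. Given all other labels, each class at a node has $P$-probability at least $e^{-2(q+1)B}/k=e^{-\beta}/k$. By averaging, the same holds given any subset of the other labels. Every such conditional law is therefore a mixture that puts weight $e^{-\beta}$ on the uniform distribution.

Mark each node *blocked* independently with probability $e^{-\beta}$. Start two copies of $P$ with arbitrary labels on $D$, and call the nodes of $D$ active. While an unrevealed node has an active neighbor, reveal it in each copy from its conditional law given that copy's revealed labels:

- If the node is blocked, use the uniform component, with the same class in both copies.
- Otherwise, use the remaining component and call the node active.

When this process stops, the copies agree on the boundary of the unrevealed set. By the Markov property, we can complete them identically.

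Let $K(v)$ consist of $v$ and all nodes reachable from it by paths whose nodes other than $v$ are unblocked. The copies can disagree at $v$ only if $D$ meets $K(v)$ or its neighbors.

*Step 3: averaging.* The marks are independent of $D$. If $|K(v)|<M$, then $K(v)$ and its neighbors comprise at most $(q+1)M$ nodes. The total variation distance is therefore at most

$$\Pr\big[\,|K(v)|\ge M\,\big]+(q+1)M\cdot2\delta(q+1).$$

We can generate $K(v)$ by exploring outward from $v$ in a bond percolation, declaring a node unblocked exactly when the edge by which it is first reached is retained. In this coupling $K(v)\subseteq C(v)$, which proves the lemma. ∎

### A.2 Training error and test error

Let $e(w,x)=\frac1l\mathbb E_{y\sim P_w(\cdot\mid x)}\Delta t_x(y)$. Marginal decoding errs at a node only if the true class has probability at most $\frac12$, so $\mathcal L(w)\le2\,\mathbb E_x\,e(w,x)$.

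Let $\hat w$ minimize (3). Comparison with $w=0$ gives $\frac\lambda2\|\hat w\|^2\le\ln k$, so

$$\|\hat w\|\le B:=\frac{2\ln k}{\epsilon\gamma}.$$

Optimality gives $\lambda\hat w=g(\hat w)$. Take the inner product with $u/\gamma$, where $\|u\|\le1$, and use (4):

$$\frac1m\sum_{x\in S}e(\hat w,x)\le\frac{\lambda B}\gamma+\frac1{ml}\sum_{x\in S}\max_y\Big[\Delta t_x(y)-\frac1\gamma u^\top\Delta f_x(y)\Big].$$

Here $\lambda B/\gamma=\epsilon$. Taking expectations and then the infimum over $u$, we get $\mathbb E\,e(\hat w,x_1)\le\epsilon+\xi_\gamma$ for the first training example $x_1$.

Let $w'$ be the minimizer after that example is replaced by an independent copy. Then $w'$ has the same law as $\hat w$, it is independent of the original example, and $\|w'-\hat w\|\le2R/(\lambda m)$. Averaging Lemma A.1 over the nodes gives

$$e(w',x_1)\le e(\hat w,x_1)+T_G(RB,M)+\frac{R^3M}{\lambda m}.$$

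Since $RB=\beta$, the theorem follows. ∎

## B Proof of Theorem 5.1

### B.1 The problem

The classes are $\pm1$. We take the true labeling to be all $+1$. This is only a convenience: replacing $y_i$ by $\sigma_iy_i$ in the features, with signs $\sigma$ included in the input, gives any other labeling.

Let $n=10m^2$, and let $e_1,e_2,z_1,\dots,z_n$ be an orthonormal basis of a subspace $H\subseteq\mathbb R^d$. We choose $H$ in Section B.4. Each example is of one of two kinds, with probability $\frac12$ each.

A *flat* example has node features $20\gamma\,y_i\,e_1$ and no edge features.

A *coupled* example has a uniformly random private vector $z\in\{z_1,\dots,z_n\}$. Its nonzero features are

$$\begin{aligned}
f_{ij}&=y_iy_j\,e_1&&\text{for edges inside }W,\\
f_i&=y_i\big[\gamma(2e_2-e_1)+z/2\big]&&\text{for }i\in U,\\
f_i&=\gamma\,y_i\,e_1&&\text{for }i\notin W.
\end{aligned}$$

All these vectors have norm at most 1. Under $u=(e_1+e_2)/2$, each wrong label outside $W\setminus U$ lowers the score by at least $\gamma$, and no feature favors a wrong labeling. This proves part 1.

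With probability at least $\frac12-\frac1{20}=0.45$, at most half of the training examples are coupled and their private vectors are distinct. We fix such a sample from now on.

### B.2 A weak field controls a large cluster

Write $J=w^\top e_1$, $w_2=w^\top e_2$ and $w_z=w^\top z$. On a coupled example, the labels in $W$ follow an Ising model with coupling $J$ and with field

$$h_z=\gamma(2w_2-J)+w_z/2$$

at the nodes of $U$.

**Lemma B.1** *Consider the Ising model on $W$ with coupling $J\ge0$ and field $h\ge0$ on $U$, and let $i\in U$. If $h>0$, then $\mathbb E\,y_i>0$. If $h\ge J/(11\gamma m)$, then $\mathbb E[1-y_i]\le3e^{-40\gamma J}$.*

**Proof:** Represent the field by edges of coupling $h$ from $U$ to an extra node whose label is $+1$. We use two standard facts about the random-cluster representation of a ferromagnetic Ising model [8, Chapters 1 and 3]:

- $\mathbb E\,y_i$ is the probability that $i$ is connected to the extra node.
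- The random-cluster measure stochastically dominates independent percolation that retains an edge of coupling $a$ with probability $\tanh a$.

Since $1-\tanh a\le e^{-a}$, these give

$$\mathbb E[1-y_i]\le\mathbb E_J\exp\big(-h\,|C_W(i)\cap U|\big),$$

where $\mathbb E_J$ is expectation under $\Pr_J$. The first claim follows because $i\in C_W(i)\cap U$.

By cohesiveness and (5), the right side is at most $2^{-\lfloor60\gamma J\rfloor}+e^{-hM}$. The first term is at most $2e^{-40\gamma J}$. If $h\ge J/(11\gamma m)$, then $M\ge500\gamma^2m$ gives $hM\ge40\gamma J$. ∎

Call $w$ *viable* if $J\ge0$ and $h_z\ge0$ for some private vector $z$ absent from the sample.

**Lemma B.2** *If $w$ is not viable, its error is at least $0.475\,|U|/l$ under both decoders.*

**Proof:** If $J<0$, both decoders get every label of a flat example wrong.

Otherwise $h_z<0$ for every unseen $z$. On such an example, Lemma B.1 and sign symmetry give $\mathbb E\,y_i<0$ for all $i\in U$. Every MAP labeling is also $-1$ on $U$, since the all-minus labeling of $W$ maximizes each term of the score on $W$. A test example is coupled with an unseen private vector with probability at least $\frac12\cdot\frac{19}{20}$. ∎

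### B.3 Weights aligned with the gradient are not viable

For each coupled training example, consider the quantity $\frac1l\sum_{i\in U}\mathbb E[1-y_i]$ under $P_w$. Let $r$ be its largest value, attained at an example with private vector $z^*$. Set $r=0$ if there is no coupled example.

Let $g_1,g_2,g_z$ be the coordinates of $g=g(w)\in H$. Suppose $J\ge0$. From (4) and the inequality $1-\tanh a\ge e^{-2a}$ for $a\ge0$,

$$g_1\ge10\gamma e^{-40\gamma J}-\frac{\gamma r}2,\qquad0\le g_2\le\gamma r,\tag{6}$$

$$g_z\ge0,\qquad\sum_zg_z\le\frac r4,\qquad g_{z^*}\ge\frac r{2m}.\tag{7}$$

In the bound on $g_1$, we dropped the nonnegative contributions of the edges and of the nodes outside $W$. Unseen vectors have $g_z=0$. Also, $g\ne0$ for every $w$, because the sample contains a flat example and hence $u^\top g>0$.

**Lemma B.3** *Let $\eta=\gamma^2/(50m)$. If $w\in H$ and $\|\lambda w-g(w)\|\le\eta\|g(w)\|$ for some $\lambda>0$, then $w$ is not viable.*

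**Proof:** Suppose that $w$ is viable, with $h_z\ge0$ for an unseen $z$. Put $\delta=\|\lambda w-g\|$. Then

$$0\le\lambda J\le2\lambda w_2+\frac{\lambda w_z}{2\gamma}\le2\gamma r+2\delta+\frac\delta{2\gamma}\le2\gamma r+\frac\delta\gamma.$$

Summing the absolute values of the coordinates of $g$ gives

$$\|g\|\le(\lambda J+\delta)+\gamma r+\frac r4\le\frac r2+\frac{2\delta}\gamma\le\frac r2+\frac{\|g\|}2.$$

Hence $0<\|g\|\le r$ and $\delta\le\gamma^2r/(50m)$. It follows that

$$\lambda J\le2.02\,\gamma r,\qquad g_1\le2.03\,\gamma r.\tag{8}$$

Together with (6), this yields

$$r\ge\frac{10}{2.53}\,e^{-40\gamma J}>3e^{-40\gamma J}.$$

On the other hand, $h_z\ge0$ and (7) give

$$\lambda h_{z^*}\ge\frac{\lambda(w_{z^*}-w_z)}2\ge\frac r{4m}-\delta\ge\frac r{5m}.$$

By (8), $h_{z^*}\ge J/(11\gamma m)$. Lemma B.1 now gives $r\le3e^{-40\gamma J}$, a contradiction. ∎

### B.4 Norm penalties

We use Dvoretzky's theorem [7] in the following form. Given a dimension and $\kappa>0$, every norm on a Euclidean space of sufficiently high dimension lies between $c\|\cdot\|$ and $(1+\kappa)c\|\cdot\|$ on some subspace of the given dimension, for some $c>0$.

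Apply this to the dual norm $N^*$, with dimension $n+2$ and $\kappa=\eta^2/2$, and let $H$ be the resulting subspace. For the Euclidean norm, any subspace of that dimension works.

Let $w$ minimize $F_S$ over $\{w':N(w')\le N(w)\}$. If $w=0$, its error is $\frac12$. Otherwise, let $w_H$ be its orthogonal projection onto $H$, which defines the same model. First-order optimality gives

$$g^\top w_H=g^\top w=N(w)N^*(g)\ge cN(w)\|g\|>0.$$

We also have

$$\|w_H\|^2=w^\top w_H\le N(w)N^*(w_H)\le(1+\kappa)cN(w)\|w_H\|.$$

The angle between $g$ and $w_H$ therefore has cosine at least $1/(1+\kappa)$, and sine at most $\sqrt{2\kappa}=\eta$. Projecting $g$ onto the line through $w_H$ gives a $\lambda>0$ with $\|\lambda w_H-g\|\le\eta\|g\|$. Lemmas B.3 and B.2 complete this case.

### B.5 Early stopping

Along the gradient flow, the unseen private weights remain zero. The seen ones are equal by symmetry, and nonnegative. The identity $g_2=4\gamma\sum_zg_z$ integrates to $w_2=4\gamma\sum_zw_z$. So $w_2\ge0$, and $w_2\le2\gamma m\,w_z$ for every seen $z$.

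Let $D=2w_2-J$. At any time when $D=0$, we have $J\ge0$, and each coupled training example has field $w_z/2\ge J/(8\gamma m)$. Lemma B.1 and (6) then give

$$\dot D=2g_2-g_1\le2.5\,\gamma r-10\gamma e^{-40\gamma J}<0.$$

Since $D$ starts at zero, it is negative at all positive times. Every unseen $z$ then has $h_z=\gamma D<0$, so $w$ is not viable. At time zero, $w=0$ has error $\frac12$. This completes the proof of Theorem 5.1. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1

We use two consequences of the main theorems.

- If $V$ is $(\frac1{60\gamma},M)$-cohesive in itself, then $m_{\rm CRF}>M/(500\gamma^2)$. This follows from Theorem 5.1, because $0.45\cdot0.475>1/6$.
- If $T_G(72R\ln2/\gamma,\,M)\le1/36$, then $m_{\rm CRF}=O(R^3M/\gamma^2)$. This follows from Theorem 4.1 with $\epsilon=1/36$. The choice $M=l+1$ is always allowed.

It remains to estimate cluster sizes.

*Vertex-transitive graphs.* By definition, $V$ is $(\beta,M_G(\beta))$-cohesive. If $T_G(\beta,M)>1/36$, then (5) gives $T_G(36\beta,M)>\frac12$. So $M=M_G(36\beta)+1$ satisfies $T_G(\beta,M)\le1/36$.

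*Chains.* Every node lies on a subpath with $M=\min\{l,\lceil e^\beta/2\rceil\}$ nodes. This subpath survives intact with probability at least $\frac12$. Conversely, $\mathbb E|C(v)|\le2e^\beta$, so $T_G(\beta,72e^\beta)\le1/36$.

*Complete binary trees.* Let $s$ be the smaller of the height of the tree and $\lfloor e^\beta/8\rfloor$. Every node $v$ has an ancestor of height at least $s$ within $s$ edges, possibly $v$ itself. The path to this ancestor survives with probability at least $7/8$.

Each of the $2^s$ descendants $s$ levels below the ancestor is connected to it with probability at least $7/8$. By Markov's inequality, at least half of them are connected to it with probability at least $3/4$. So $V$ is cohesive with

$$M=2^{s-1}\ge\tfrac14\min\{l,\ 2^{e^\beta/8}\}.$$

Conversely, take $s=\lceil9e^\beta\rceil$. At most a fraction $2^{-s}$ of the nodes have height above $s$. For any other node, the cluster climbs $s$ edges with probability at most $e^{-9}$. If it does not, it has fewer than $2^{2s}$ nodes. Thus $T_G(\beta,2^{2s})\le1/36$.

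*Grids.* We use a Peierls argument. If nodes $v,v'$ of the $\sqrt l\times\sqrt l$ grid are disconnected, then all edges of some minimal cut between them are deleted. Both sides of this cut are connected. Let it have $j$ edges.

If $j<\sqrt l$, then some row and some column are uncut, and they lie on the same side. Every row or column that meets the other side is therefore cut, so that side spans at most $j$ rows and columns. Hence the whole cut lies within distance $O(j)$ of $v$ or of $v'$. This is also true when $j\ge\sqrt l$.

A minimal cut is a self-avoiding path or cycle in the dual lattice, so there are $O(j^23^j)$ such cuts. For $\beta$ above an absolute constant,

$$\Pr\nolimits_\beta[v'\notin C(v)]\le\sum_{j\ge1}O(j^23^j)\,e^{-\beta j}\le\tfrac14.$$

By Markov's inequality, $V$ is $(\beta,l/2)$-cohesive.

*Expanders.* At most $(eq)^s$ connected sets of size $s$ contain $v$. Hence

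$$\Pr\nolimits_\beta\big[\,|C(v)|\le l/2\,\big]\le\sum_{s\ge1}\big(eq\,e^{-\alpha\beta}\big)^s\le\tfrac12$$

once $\beta$ exceeds a constant depending on $q$ and $\alpha$. ∎

### C.2 Proof of Theorem 6.2

For (a), apply Theorem 4.1 with $\epsilon/6$. Since $\mathcal G$ does not percolate, some $M$ has $T_G(\beta,M)\le\epsilon/6$ for all $G\in\mathcal G$. Take $m\ge6R^3M/(\lambda\epsilon)$.

For (b), we find a large set $W$ that contains a cohesive subset filling almost all of it.

*Choosing the margin.* Take $G_n\in\mathcal G$ with $T_{G_n}(\beta,n)\ge\nu$. After passing to a subsequence, the limit $T(j,L)=\lim_nT_{G_n}(j,L)$ exists for all positive integers $j,L$. It is nondecreasing in $j$ and nonincreasing in $L$. Put

$$a=\sup_j\inf_LT(j,L)\ge\nu,\qquad\tau=\min\{\epsilon/18,\ a/42\}.$$

Fix $j$ with $\inf_LT(j,L)\ge a-\tau$. By (5), there is an integer $j'$ such that every increasing event with $\Pr_j\ge\tau$ has $\Pr_{j'}\ge1-\tau$. Set $\gamma=1/(60j')$. This choice does not depend on $m$.

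*Choosing $W$.* Given $m$, let $M=\lceil500\gamma^2m\rceil$ and $L=\lceil M/\tau\rceil$. By (5) again, there is an integer $j''$ such that every increasing event with $\Pr_j\ge\tau(1-e^{-j})^L$ has $\Pr_{j''}\ge1-\tau$. By the definition of $a$, we can choose $L'\ge L$ and then $G=G_n$ so that

$$T_G(j,L')\ge a-2\tau,\qquad T_G(j'',L')\le a+\tau.$$

Let $W_0=\{v:\Pr_j[|C(v)|\ge L']\ge\tau\}$. The first inequality gives $|W_0|\ge(a-3\tau)l$.

Let $W$ be the set of nodes within distance $L$ of $W_0$. Increasing events are positively correlated (Harris's inequality), so every $v\in W$ has

$$\Pr\nolimits_j\big[\,|C(v)|\ge L'\,\big]\ge\tau(1-e^{-j})^L.$$

The choice of $j''$ and the second inequality give $(1-\tau)|W|\le(a+\tau)l$. Hence $|W|\le(a+4\tau)l$.

A cluster with at least $L$ nodes contains a connected set of $L$ nodes around any of its members. Therefore

$$\Pr\nolimits_{j'}\big[\,|C_W(v)|\ge L\,\big]\ge1-\tau\qquad\text{for all }v\in W_0.\tag{9}$$

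*Choosing $U$.* For $U\subseteq W$, define

$$\Psi(U)=\mathbb E_{j'}\sum_C\max\{|C\cap U|-M+1,\ 0\},$$

where the sum is over the clusters of the subgraph induced by $W$. Then $\Psi(U)\le|U|$. Removing $v$ from $U$ lowers $\Psi$ by exactly $\Pr_{j'}[|C_W(v)\cap U|\ge M]$.

A cluster of size at least $L$ contributes at least a fraction $1-\tau$ of its size to $\Psi(W)$. So (9) gives

$$\Psi(W)\ge(1-\tau)^2|W_0|\ge(a-5\tau)l.$$

Start from $U=W$, and repeatedly remove any node whose removal lowers $\Psi$ by less than $\frac12$. The final set $U$ is $(j',M)$-cohesive in $W$. If $s$ nodes were removed, then

$$|W|-s\ge\Psi(U)\ge\Psi(W)-s/2,$$

so $s\le18\tau l$. Thus $|W\setminus U|\le\epsilon l$ and $|U|\ge(a-21\tau)l\ge\nu l/2$.

Theorem 5.1 now gives a problem with $\xi_\gamma\le\epsilon$ on which every choice of batch estimate has expected error at least $0.45\cdot0.475\cdot\nu/2\ge\nu/10$. ∎
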